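# Nonconvex Sparse Learning without Spurious Fixed Points below the Donoho–Tanner Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for nonconvex sparse learning are usually proved under regularity conditions of the kind that already make the lasso work. This paper shows that a nonconvex criterion can be free of spurious solutions at sample sizes where $\ell_1$ minimization fails. We consider a standard Gaussian $n\times p$ design with $n/p$ bounded away from one, and a fixed signal with at most $q$ nonzero entries of arbitrary sizes, where $q\ge\log^3p$. The penalty is a rank-based variant of capped-$\ell_1$ that uses $q$ and needs no side constraint. The sample size may be lower than the Donoho–Tanner threshold by $cq\sqrt{\log(ep/q)}$, for a small constant $c>0$. Without noise, with high probability the signal is the only stationary point, and the local linear approximation finds it in three steps from every starting point. With noise, $q/p$ bounded away from zero and suitable tuning, all stationary points have errors of the order of the noise. If the noise is also Gaussian and the nonzero coefficients exceed a constant multiple of $\sigma\sqrt{\log p}$, the oracle least squares estimator is the only stationary point. In the proportional regime, neither a symmetric convex penalty nor a fixed separable concave penalty has the noiseless property below the threshold.

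## 1. Introduction

Sparse learning often leads to minimizing the sum of a loss and a nonconvex penalty. Such penalties reduce the bias of the lasso [8, 21], and in experiments they recover signals from fewer observations [3]. The price is that an algorithm delivers only a stationary point, which may depend on where it was started.

She, Wang and Jin [18] study this issue through generalized Bregman surrogates $g(\beta;\beta^-)=f(\beta)+\mathbf\Delta_\psi(\beta,\beta^-)$. The family includes iterative thresholding and the local linear approximation (LLA) of Zou and Li [24]. They seek guarantees for *all* fixed points of a surrogate, called F-estimators, and for its iterates from *any* starting point, without the side constraint used by Loh and Wainwright [15, 16]. When $p>n$, however, the regularity condition of [18, Theorem 3] cannot hold for a penalty that is concave and nonlinear on $\mathbb R_+$. Along the null space of the design its left side grows quadratically, and its right side at most linearly. Other results concern particular local solutions [9, 10, 22]. All these theories rest on restricted eigenvalue or similar conditions, so they do not say whether a global guarantee can survive where the lasso fails.

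For Gaussian designs the question has a sharp form. Let
$$
y=X\beta^*+\epsilon,\qquad X_{ij}\overset{\rm iid}{\sim}\mathcal N(0,1/n),\qquad \|\beta^*\|_0\le q,
$$
and, with $Z$ standard normal, define
$$
N=N(q,p)=\min_{\tau\ge0}\big\{q(1+\tau^2)+(p-q)\,\mathbb E(|Z|-\tau)_+^2\big\}.\tag{1}
$$
This is the Donoho–Tanner threshold [1, 7]. When $n,p,q$ grow proportionally, $\ell_1$ minimization recovers a signal with $q$ nonzero entries if $\lim n/N>1$ and fails if $\lim n/N<1$. In the latter case the worst-case risk of the lasso is unbounded [6]. *Is there a penalty whose fixed points are all correct, whatever the signal amplitudes, when $n$ is below $N$?*

Some particular algorithms are known to cross the threshold. Khajehnejad et al. [14] proved a strict improvement for a two-step reweighted $\ell_1$ method. They need random amplitudes whose density has enough mass near zero, which excludes signals of constant magnitude. Approximate message passing with nonconvex denoisers also improves on $\ell_1$ [5, 23]. These analyses follow one trajectory from a prescribed start and do not exclude spurious stationary points.

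This work answers the question affirmatively. Suppose that $\log^3p\le q\le n$, that $n/p$ is bounded away from one, and that
$$
n\ge N-c_0\,q\sqrt{\log(ep/q)}
$$
for a small constant $c_0>0$. We construct a penalty for which the following hold with high probability, for each fixed $\beta^*$.

- Without noise, $\beta^*$ is the only fixed point, and LLA reaches it in three steps from every start (Theorem 1).
- With noise and $q\asymp p$, under suitable tuning, every fixed point and every iterate from the third on is within a constant multiple of $\|\epsilon\|$ of $\beta^*$ (Theorem 2).
- With Gaussian noise, $q\asymp p$ and a beta-min condition of order $\sigma\sqrt{\log p}$, the oracle least squares estimator is the only fixed point (Theorem 3).

The penalty is neither convex nor separable, and Proposition 1 explains why. It also shows that, for small $q/p$, our saving is beyond any argument that only compares a fixed point with $\beta^*$.

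Section 2 introduces the penalty and its surrogate. Section 3 states the main results, Section 4 gives the negative results, and Section 5 concludes. All proofs are in the Appendix.

**Notation.** We use $C,c$ for positive constants that may change from line to line. Write $\|\cdot\|$ for the Euclidean norm, $[q]=\{1,\dots,q\}$ and $\rho=q/p$. The ordered magnitudes of $\beta$ are $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$. A *top-$m$ set* of $\beta$ indexes $m$ entries of largest magnitude, with ties broken in any way. The symmetric difference of two sets is $A\triangle B$.

## 2. Basics of ranked penalties and their surrogates

### 2.1. The ranked capped-$\ell_1$ penalty

Fix $q$, $\alpha\in(0,1/2]$, $L\ge1$, $\lambda>0$ and $\gamma\ge0$.

**Definition 1.** A *configuration* is a pair $U\subset T\subset[p]$ with $|T|=q$. Its weights are
$$
W_j=e^{L|U|/p}\,(1-\alpha1_{j\in T})\,1_{j\notin U}.
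$$
The *ranked capped-$\ell_1$ penalty* is
$$
P(\beta)=\min_{(U,T)}\Big\{\lambda\sum_jW_j|\beta_j|+\gamma\lambda^2|U|\Big\}.\tag{2}
$$
A configuration attaining the minimum is *active* at $\beta$. We write $P_0$ for (2) with $\lambda=1$ and $\gamma=0$.

The discount on $T$ lowers the sample size. The coordinates in $U$ are not shrunk at all, which removes the bias. The factor $e^{L|U|/p}$ allows a coordinate into $U$ only if it is much larger than the average of those left outside.

We study the penalized problem and its noiseless counterpart,
$$
\min_\beta\ f(\beta):=\tfrac12\|y-X\beta\|^2+P(\beta),\tag{3}
$$
$$
\min_\beta\ P_0(\beta)\quad\text{s.t. }X\beta=y.\tag{4}
$$
Given $\beta^{(t)}$, LLA takes any configuration active at $\beta^{(t)}$ and any
$$
\beta^{(t+1)}\in\arg\min_\beta\ g(\beta;\beta^{(t)}):=\tfrac12\|y-X\beta\|^2+\lambda\sum_jW_j|\beta_j|+\gamma\lambda^2|U|.\tag{5}
$$
For (4), the step minimizes $\sum_jW_j|\beta_j|$ subject to $X\beta=y$. When the active configuration is unique, (5) is the generalized Bregman surrogate with $\psi(\beta)=\lambda\sum_jW_j|\beta_j|-P(\beta)$, as in the description of LLA in [18].

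**Definition 2.** A point is *critical* for (3) or (4) if it solves the LLA subproblem for at least one configuration active at that point.

Put $V_m(\beta)=\sum_{i>m}(1-\alpha1_{i\le q})|\beta|_{(i)}$ for $0\le m\le q$.

**Lemma 1.** (i) We have $P(\beta)=\min_{0\le m\le q}\{\lambda e^{Lm/p}V_m(\beta)+\gamma\lambda^2m\}$. If $(U,T)$ is active and $m=|U|$, then $U$ and $T$ are top-$m$ and top-$q$ sets of $\beta$, and
$$
|\beta|_{(m)}\ge LV_m(\beta)/p+\gamma\lambda e^{-L}\quad\text{if }m\ge1,\tag{6}
$$
$$
|\beta|_{(m+1)}\le2\{LV_m(\beta)/p+\gamma\lambda\}\quad\text{if }m<q.\tag{7}
$$
(ii) Problem (3), problem (4) when feasible, and their LLA subproblems attain their minima. An LLA step from a feasible point does not increase the objective.

(iii) Every directional stationary point is critical.

An active configuration is therefore found by one sort. By (iii), a result on critical points covers all local minimizers. It also covers the F-estimators of every generalized Bregman surrogate of $f$, since these are directional stationary points by [18, Lemma 4].

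### 2.2. Examples of related penalties

**Example 1 (Capped-$\ell_1$).** Setting $\alpha=L=0$ and $q=p$ in (2) gives $\sum_j\min(\lambda|\beta_j|,\gamma\lambda^2)$, and (5) becomes multi-stage convex relaxation [22].

**Example 2 (Trimmed lasso).** Setting $L=\gamma=0$ gives $\lambda\sum_{i>q}|\beta|_{(i)}$; see [2].

**Example 3 (Two-level penalty).** Allowing only $U=\emptyset$, with $\lambda=1$, gives
$$
\|\beta\|_1-\alpha\sum_{i\le q}|\beta|_{(i)},\tag{8}
$$
a nonconvex sorted $\ell_1$ penalty [13]. Its LLA step is the reweighting used in [14].

## 3. Analysis below the $\ell_1$ threshold

Fix $\bar\delta\in(0,1)$. The proofs specify positive constants $c_0,p_0$ that depend only on $\bar\delta$, and parameters $\alpha,L$ that depend only on $\bar\delta$ and $\rho$. These values are used throughout the section, under the following assumption.

**Assumption A.** The entries of $X$ are independent $\mathcal N(0,1/n)$, the vector $\beta^*$ is deterministic with $\|\beta^*\|_0\le q$, and
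$$
p\ge p_0,\qquad \log^3p\le q\le n\le\bar\delta p,\qquad n\ge N(q,p)-c_0\,q\sqrt{\log(ep/q)}.
$$

### 3.1. Exact recovery

**Theorem 1.** Under Assumption A there is an event $\mathcal E$, determined by $X$ and of probability at least $1-1/p$, on which the following hold for $y=X\beta^*$.

(i) The only critical point of (4) is $\beta^*$.

(ii) For every $\beta^{(0)}\in\mathbb R^p$ and all choices made in the LLA steps, $\beta^{(t)}=\beta^*$ for all $t\ge3$.

The starting point may depend on the data, and the amplitudes may span any number of scales. The simpler penalty (8) has the same property in the noiseless case.

**Corollary 1.** Under Assumption A, on $\mathcal E$, the only critical point of (8) subject to $X\beta=X\beta^*$ is $\beta^*$, and its LLA iterates equal $\beta^*$ for all $t\ge2$. This remains true if the first step is ordinary $\ell_1$ minimization.

So two-step reweighting crosses the threshold with no assumption on the distribution of the amplitudes.

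**Remark 1 (Size of the saving).** For fixed $\rho$ the saving is a fixed positive fraction of $N$. As $\rho\to0$, it can be compared with message passing. The best amplitude-free threshold of that method with scalar denoisers is $pM(\rho)$, where $M(\rho)$ is the minimax risk for a $\rho$-sparse normal mean [5].

Let $\ell^2=2\log\{(1-\rho)/\rho\}$ and $u^2=2\log\ell$, and put prior mass $\rho$ at $\mu=\ell-2u$. At the observation $\mu+Z$ with $Z\le u$, the posterior odds of $\mu$ are at most $e^{-\ell u}$. Hence $M(\rho)\ge\rho\mu^2(1-e^{-\ell u})^2(1-1/\ell)$. Taking $\tau=\ell$ in (1) gives $N\le q(\ell^2+2)$. Therefore
$$
N-pM(\rho)\le Cq\sqrt{\log(1/\rho)\,\log\log(1/\rho)}.
$$
Our saving is within a factor of order $\sqrt{\log\log(1/\rho)}$ of this bound.

### 3.2. Statistical accuracy

In this subsection $C$ and $\gamma_0$ depend only on $\bar\delta$ and $\rho$. They and $L$ stay bounded when $\rho$ is bounded away from zero.

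**Theorem 2.** Under Assumption A, the following hold on $\mathcal E$ for all $\lambda>0$, all $\gamma\ge0$ and all $\epsilon$ with $\|\epsilon\|\le\lambda\sqrt p$. Every critical point $\hat\beta$ of (3) satisfies
$$
\|\hat\beta-\beta^*\|\le C\lambda\sqrt p .
$$
For every starting point, the LLA iterates satisfy $\|\beta^{(t)}-\beta^*\|\le C(1+\gamma)\lambda\sqrt p$ for all $t\ge3$.

The noise here may depend on $X$. If $\epsilon\sim\mathcal N(0,\sigma^2I)$ and $q\asymp p$, taking $\lambda=2\sigma$ gives a squared error of order $\sigma^2q$ with high probability. This is the order attained by least squares on a known support of size $q$.

Let $S$ be the support of $\beta^*$, and let $\beta^o$ be the least squares estimator supported on $S$.

**Theorem 3.** In addition to Assumption A, let $\epsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$ be independent of $X$, and suppose that
$$
\lambda\ge12\sigma\sqrt{\log p},\qquad\gamma\ge\gamma_0,\qquad\min_{j\in S}|\beta_j^*|\ge8L\gamma\lambda .
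$$
With probability at least $1-2/p$, the only critical point of (3) is $\beta^o$, which is thus the global minimizer. On the same event, for every starting point, $\beta^{(t)}=\beta^o$ for all $t\ge5+\frac12\log_2p$.

**Remark 2 (Comparison of conditions).** Loh and Wainwright [16] obtain a unique stationary point equal to $\beta^o$ for more general losses and designs. They assume restricted strong convexity and impose an $\ell_1$ constraint whose radius bounds $\|\beta^*\|_1$. Theorem 3 has no upper bound on the signal, and it applies at sample sizes where $\ell_1$ minimization fails even without noise.

**Remark 3 (Technical treatment).** The usual "basic inequality" $g(\hat\beta;\hat\beta)\le g(\beta^*;\hat\beta)$ cannot save more than about $q$ observations; see Proposition 1(iii). We instead compare a subproblem solution with a *second erroneous feasible point*, whose error has a slightly smaller scale. This shows that, whichever $q$ coordinates were discounted, the largest entries of the solution contain most of the support. Discounting those entries then gives exact recovery.

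The outline of locating most of the support and then reweighting is that of [14]. Our two-sided estimates follow the Gaussian comparison approach of [17, 19, 20]. They must hold uniformly over the weights, because the weights at a fixed point depend on $X$.

## 4. Limits of convex and separable penalties

By (1), $N(q,p)/p$ is a function of $q/p$. Denote this function by $\delta_1$.

**Proposition 1.** Let $X$ be Gaussian as above, $S=[q]$, $q/p\to\rho_0\in(0,1)$ and $n/p\to\delta\in(0,\delta_1(\rho_0))$. Consider minimizing a deterministic penalty $\Omega=\Omega_p$ subject to $X\beta=X\beta^*$.

(i) Let $\Omega$ be finite, convex and invariant under signed permutations, with $0$ as its only minimizer. For Lebesgue almost every $\beta^*$ supported on $S$, the probability that $\beta^*$ is a solution is $o(1)$, uniformly in $\Omega$ and $\beta^*$.

(ii) Let $\Omega(\beta)=\sum_j\omega(|\beta_j|)$, where $\omega$ is concave and nondecreasing, $\omega(0)=0$ and $\omega\not\equiv0$. With probability tending to one, for all sufficiently large $M$, the problem with $\beta^*=M\mathbf 1_S$ has a local minimizer other than $\beta^*$.

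(iii) If $\delta<\delta_1(\rho_0)-\rho_0$ and $\beta^*=\mathbf 1_S$, then with probability tending to one there is a feasible $\beta$ with $\beta_S=0$ and $\|\beta\|_1\le\|\beta^*\|_1$.

Part (i) is an elementary relative of the barrier for convex penalties in [4]. Part (ii) covers SCAD, MCP, the log penalty, bridge penalties and $\ell_0$, when their parameters are not adapted to the signal.

At the point in (iii), active weights are largest on the zero coordinates, so $\sum_jW_j|\beta_j|\le\sum_jW_j|\beta^*_j|$. This point satisfies the basic inequality and misses the whole support. For small $\rho_0$, the range of Theorem 1 overlaps that of (iii). In the overlap such points exist, but none of them is critical.

## 5. Summary

For Gaussian designs, a nonconvex criterion can need fewer observations than $\ell_1$ minimization and still have no spurious fixed points. In the proportional regime and under a beta-min condition, the same criterion has the oracle estimator as its only stationary point.

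The guarantees hold for each fixed signal, not for all sparse signals at once. The constant $c_0$ from our proof is very small, and we make no claim about the gain at practical sample sizes. The constants in the noisy results grow as $q/p\to0$. The smallest sample size at which some penalty has no spurious fixed points remains open.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

For fixed $m=|U|$, the weights are $0$ on $U$, $(1-\alpha)e^{Lm/p}$ on $T\setminus U$ and $e^{Lm/p}$ elsewhere. Exchanging two coordinates shows that $\sum_jW_j|\beta_j|$ is smallest exactly when $U$ and $T$ are top sets. This gives the formula for $P$. Comparing an optimal $m$ with $m-1$ and with $m+1$ gives
$$
(1-\alpha)|\beta|_{(m)}\ge(e^{L/p}-1)V_m+\gamma\lambda e^{-L},\qquad(1-\alpha)|\beta|_{(m+1)}\le(1-e^{-L/p})V_m+\gamma\lambda,
$$
which imply (6) and (7).

Each subproblem is a linear or convex quadratic program that is bounded below, so it attains its minimum. The objective is the minimum of finitely many such convex functions, and an active one agrees with it at the current point. This proves (ii).

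The objective is also directionally differentiable, and its directional derivatives are at most those of any active function. A directional stationary point therefore minimizes every active function, by convexity. This proves (iii). ∎

### A.2. Constants and Gaussian tools

From now on $\tau$ is the minimizer in (1). With $\mu_i=\mathbb E(|Z|-\tau)_+^i$, it solves $q\tau=(p-q)\mu_1$. So $\tau$ is a continuous, positive, decreasing function of $\rho$, with $\tau\sim\sqrt{2\log(1/\rho)}$ as $\rho\to0$. For $\rho\le\bar\delta$ we thus have $\tau\asymp\sqrt{\log(e/\rho)}$, and $\tau\ge\tau_0$ for some $\tau_0=\tau_0(\bar\delta)\in(0,1]$.

Integration by parts gives $\tau\mu_{i+1}\le(i+1)\mu_i$. Hence $(p-q)\mu_2\le2q$, $(p-q)\mu_4\le24q/\tau^2$, and
$$
q(1+\tau^2)\le N\le q(3+\tau^2)\le4\tau^2q/\tau_0^2.\tag{A.1}
$$
Set
$$
\theta=\frac{\tau_0^2}{1024},\qquad K=\frac6{\sqrt\theta},\qquad a=\frac{\theta\tau_0^2\,\mathbb P(Z>K+2)}{100},
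$$
$$
c_1=\frac{a\tau_0}{100},\qquad\alpha=\frac a\tau,\qquad\eta=\frac{\tau_0^2a\rho}{64\tau}.
$$
Choose $c_0$ so that $c_0\sqrt{\log(e/\rho)}\le c_1\tau$ for all $\rho\le\bar\delta$. Then $\nu:=\min(n,N)$ satisfies
$$
0\le N-\nu\le c_1\tau q,\qquad\nu\ge q(1+\tau^2/2).\tag{A.2}
$$
In Sections A.2–A.5, unnamed constants depend only on $\bar\delta$, and $o(\cdot)$ refers to $p\to\infty$, uniformly under Assumption A. Note that $\sqrt q/\tau\ge c\log p$.

Let $z$ be a standard Gaussian vector. We use three known results.

**(G1)** [11] For a set $\mathcal C$ of unit vectors, $w=\mathbb E\sup_{u\in\mathcal C}\langle z,u\rangle$ and $t>0$,
$$
\mathbb P\Big\{\inf_{u\in\mathcal C}\sqrt n\|Xu\|\le\sqrt{n-1}-w-t\Big\}\le e^{-t^2/2}.
$$

**(G2)** [1, Theorem 7.1] For a closed convex cone $\mathcal C$, let $d=\mathbb E\sup_{u\in\mathcal C}\{2\langle z,u\rangle-\|u\|^2\}$, which is the mean squared norm of the projection of $z$ on $\mathcal C$. If $d>n$, then with universal constants
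$$
\mathbb P\{\mathcal C\cap\ker X=\{0\}\}\le C\exp\{-c(d-n)^2/d\}.
$$

**(G3)** [12, Proposition A.3] On a fixed subspace of dimension $k$ with $2\le k\le n$, the smallest singular value of $X$ is at most $\varsigma$ with probability at most $\{en\varsigma/(n-k+1)\}^{n-k+1}$.

The mean and the median of a 1-Lipschitz function of $z$ differ by at most 1. So (G1) has the following consequence for large $p$.

**(G1′)** Suppose that $\sup_{u\in\mathcal C}\langle z,u\rangle\le\sqrt n-b$ with probability at least $1/2$, where $b\ge\max(4\eta\sqrt p,\,c\log p)$. Then $\|Xu\|>\eta$ for all $u\in\mathcal C$, except with probability $e^{-c'\log^2p}$.

Everything is invariant under signed permutations. We may therefore assume that $\beta^*$ belongs to
$$
\mathcal K=\{x:\ x_1\ge\dots\ge x_q\ge0,\ x_j=0\text{ for }j>q\}.
$$
For $x\in\mathcal K$, $0\le m\le q$ and $|T|\le q$, define
$$
H_x(u)=\sum_{j>m}(|x_j+u_j|-x_j),\qquad\Gamma_x(u)=\sum_{j>m}(1-\alpha1_{j\in T})(|x_j+u_j|-x_j).
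$$
The dependence on $m$ and $T$ is suppressed. Both functions are convex in $u$ and positively homogeneous in $(x,u)$. Call $T$ *aligned* if $|T\triangle[q]|\le4\theta q$.

### A.3. An auxiliary denoising problem

Let $\Theta$ denote soft thresholding at $\tau$, and put
$$
J(u)=2\langle z,u\rangle-\|u\|^2-2\tau H_x(u).
$$
Its maximizer $v$ has $v_j=z_j$ for $j\le m$ and $v_j=\Theta(x_j+z_j)-x_j$ for $j>m$. By strong concavity,
$$
J(u)\le J(v)-\|u-v\|^2.\tag{A.3}
$$
Let $\bar v=\bar v(x)$ be the value of $v$ at $z=0$, so that $\bar v_j=-\min(x_j,\tau)1_{j>m}$. Define
$$
\varphi(s)=\begin{cases}0,&s\ge\tau,\\(\tau-s)^2,&|s|\le\tau,\\-4\tau s,&s\le-\tau,\end{cases}\qquad D(s)=\mathbb E\varphi(s+Z),\qquad\mathcal D(x)=\tau^2m+\sum_{m<j\le q}D(x_j).
$$
The functions $\varphi$ and $D$ are convex and nonincreasing. By Jensen's inequality, $D(s)\ge(\tau-s)_+^2$ for $s\ge0$.

**Lemma A.1.** There is an event $\mathcal G$ of probability at least $3/4$ on which, uniformly over $x\in\mathcal K$ and $m$,
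$$
\sum_{j\le q}z_j^2=q+o(q),\qquad\tau\sum_{m<j\le q}z_j=o(q),\tag{A.4}
$$
$$
\sum_{j>q}v_j^2=N-q(1+\tau^2)+o(q),\qquad\tau\sum_{j>q}|v_j|=\tau^2q+o(q),\tag{A.5}
$$
$$
J(v)=N-\mathcal D(x)+o(q),\qquad\|v-\bar v\|^2\le3q+o(q),\tag{A.6}
$$
$$
-o(q)\le2\tau H_x(v)\le2\tau\sqrt{q\{\mathcal D(x)+o(q)\}}+\mathcal D(x)+o(q).\tag{A.7}
$$

*Proof.* By the moment bounds above and Doob's inequality, the errors in (A.4) and (A.5) have expected size $O(\tau\sqrt q)=o(q)$. Next,
$$
\sum_{m<j\le q}\{\varphi(x_j+z_j)-D(x_j)\}=\int_0^\infty\sum_{j\in I_s}\big\{|\varphi'(s+z_j)|-\mathbb E|\varphi'(s+Z)|\big\}\,ds,
$$
where $I_s=\{j:m<j\le q,\ x_j\le s\}$ is a terminal segment of $[q]$. The standard deviation of $\varphi'(s+Z)$ is at most 2, since $\varphi'$ is 2-Lipschitz. It is also at most $2\{\mathbb E(\tau-s-Z)_+^2\}^{1/2}$. Its integral over $s\ge0$ is therefore $O(\tau)$.

By Doob's inequality, the supremum over $x$ and $m$ of the absolute value of the last display has mean $O(\tau\sqrt q)$. Markov's inequality gives an event $\mathcal G$ on which all these errors are $O(\tau\sqrt q)$.

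Maximizing coordinate by coordinate,
$$
J(v)=\sum_{j\le m}z_j^2+\sum_{m<j\le q}\{(z_j-\tau)^2-\varphi(x_j+z_j)\}+\sum_{j>q}v_j^2 .
$$
This gives the first part of (A.6). The second follows from (A.1), (A.4), (A.5) and $|v_j-\bar v_j|\le|z_j|$.

Finally, $|\Theta(s)|=s-\tau+\chi(s)$ with $0\le\chi\le\sqrt\varphi+\varphi/(2\tau)$. Hence
$$
H_x(v)=\tau m+\sum_{m<j\le q}\chi(x_j+z_j)+o(q/\tau),
$$
and the Cauchy–Schwarz inequality gives (A.7). ∎

### A.4. Three facts about the null space

Write $Q_x(u)=(\|u-\bar v(x)\|-2\sqrt q)_+^2$ and $F(x)=N-\nu-\mathcal D(x)$.

**Lemma A.2.** Each of the following statements fails with probability at most $Ce^{-c\log^2p}$.

(i) For all $x\in\mathcal K$, all $m$, and all $u$ with $\|u\|^2=\nu$ and $\|Xu\|\le\eta\|u\|$,
$$
2\tau H_x(u)\ge-F(x)+Q_x(u)-aq .
$$

(ii) For given $x\in\mathcal K$ and $m$ with $F(x)>aq$, there is $u\in\ker X$ such that
$$
\|u-\bar v(x)\|\le2\sqrt q,\qquad2\tau H_x(u)\le-F(x)+aq.\tag{A.8}
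$$

(iii) For all $x\in\mathcal K$, all $m$, all aligned $T$, and all $u\ne0$ with $\|Xu\|\le\eta\|u\|$, we have $\Gamma_x(u)>\eta\sqrt p\|u\|$.

*Proof.* (i) Let $\|u\|^2=\nu$, and suppose that $u$ violates the stated lower bound for some $x$ and $m$. On $\mathcal G$ we have $\|u-v\|^2\ge Q_x(u)$. By (A.3) and (A.6),
$$
2\langle z,u\rangle=J(u)+\nu+2\tau H_x(u)\le2\nu-aq+o(q).
$$
So all such $u$ satisfy $\langle z,u\rangle/\|u\|\le\sqrt\nu-aq/(4\sqrt\nu)$ on $\mathcal G$. Apply (G1′) with $b=aq/(4\sqrt\nu)$.

(ii) Here $\nu=n$. The set $\mathcal B$ of all $u$ satisfying (A.8) is compact and convex, and it excludes $0$. On $\mathcal G$, obtain $u$ from $v$ by multiplying the coordinates $j>q$ by $1-\kappa$, where
$$
\kappa=\frac{2\tau H_x(v)+F(x)-aq}{2\tau\sum_{j>q}|v_j|}.
$$
Since $F(x)+\mathcal D(x)\le c_1\tau q$, (A.5) and (A.7) give
$$
-o(1)\le\kappa\le\sqrt{c_1/\tau}+c_1/(2\tau)+o(1).
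$$
Thus $|\kappa|\le\sqrt a/5$. By construction $2\tau H_x(u)=-F(x)+aq$, and $\|u-\bar v\|\le2\sqrt q$ by (A.6). So $u\in\mathcal B$.

Moreover $J(u)=J(v)-\kappa^2\sum_{j>q}v_j^2$. Therefore
$$
2\langle z,u\rangle-\|u\|^2=J(u)+2\tau H_x(u)\ge n+aq-3aq/25-o(q)\ge n+aq/2 .
$$
The norm of the projection of $z$ on the cone generated by $\mathcal B$ thus has median at least $\sqrt{n+aq/2}$. Since $\sqrt n=o(q)$, this cone has $d\ge n+aq/3$. By (G2) it meets $\ker X$ nontrivially, except with probability $Ce^{-cq/\tau^2}$. A nonzero point of the intersection can be rescaled into $\mathcal B$.

(iii) Let $\|u\|=1$, and suppose that $\Gamma_x(u)\le\eta\sqrt p$ for some $x$, $m$ and aligned $T$. Then
$$
(1-\alpha)\sum_{m<j\le q}u_j+\sum_{j>q}|u_j|\le\eta\sqrt p+\alpha\sqrt{4\theta q}\le\frac{a\tau_0\sqrt q}{8\tau}.
$$
Let $\xi_j=0$ for $j\le m$, $\xi_j=\tau-a$ for $m<j\le q$, and $\xi_j=z_j-\Theta(z_j)$ for $j>q$. The display gives $\langle\xi,u\rangle\le a\tau_0\sqrt q/8$.

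On $\mathcal G$, (A.4) and (A.5) give
$$
\|z-\xi\|^2\le N-(2a\tau-a^2)q+o(q)\le N-a\tau q .
$$
Since $n\ge N-a\tau q/4$, (A.1) yields
$$
\sqrt n-\|z-\xi\|\ge\frac{3a\tau q}{8\sqrt N}\ge\frac{3a\tau_0\sqrt q}{16}.
$$
Hence $\langle z,u\rangle\le\sqrt n-a\tau_0\sqrt q/16$ on $\mathcal G$, and (G1′) applies. ∎

### A.5. One weighted step locates the support

**Lemma A.3.** With probability at least $1-1/(2p)$, the following holds for all $0\le m\le q$ and all $T$ with $|T|\le q$. Suppose that $h\ne0$, that $\|Xh\|\le\eta\|h\|$, and that
$$
\Gamma_{\beta^*}(h)\le\Gamma_{\beta^*}(h')+\eta\sqrt p\|h\|\quad\text{for all }h'\in\ker X\text{ with }\|h'\|\le4\|h\|.\tag{A.9}
$$
Then $T$ is not aligned, while every top-$q$ set of $\beta^*+h$ and every top-$q$ set of $\beta^*$ is aligned.

*Proof.* Put $j_0=q-\lfloor\theta q\rfloor$, $R=4\tau/(\tau_0\sqrt\theta)$ and $b=1+1/(1+\tau)$. Let $\mathcal X$ be the set of multiples $x'$ of $\beta^*$ such that $x'_{j_0}=b^i\tau/2\le4R$ for some integer $i\ge0$. It has $O(\tau)$ elements.

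We work on the event that Lemma A.2(i) and (iii) hold, and that (ii) holds for all $x'\in\mathcal X$ and all $m$ to which it applies. A union bound gives the stated probability. Taking $h'=0$ in (A.9) and using (iii) shows that $T$ is not aligned.

Now put $u=\sqrt\nu\,h/\|h\|$ and $x=\sqrt\nu\,\beta^*/\|h\|$. Since $2\tau\eta\sqrt{p\nu}\le aq$, (A.9) gives
$$
2\tau\Gamma_x(u)\le2\tau\Gamma_x(u')+aq\quad\text{for all }u'\in\ker X\text{ with }\|u'\|\le4\sqrt\nu.\tag{A.10}
$$

*Step 1: a criterion for alignment.* Call a level $\vartheta$ *separating* if at most $2\theta q$ indices $j\le q$ have $|x_j+u_j|\le\vartheta$, and at most $2\theta q$ indices $j>q$ have $|x_j+u_j|>\vartheta$. If such a level exists, every top-$q$ set $T'$ of $x+u$ is aligned. Otherwise $|[q]\setminus T'|=|T'\setminus[q]|>2\theta q$, and $T'$ would omit a magnitude above $\vartheta$ while containing one that is not above $\vartheta$.

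*Step 2: a lower bound.* Let
$$
A(x)=\sum_{j\in T,\,j>m}\min(x_j,\tau),\qquad\Phi(x)=F(x)-2aA(x).
$$
The map $w_j\mapsto|x_j+w_j|-x_j$ is 1-Lipschitz, and for $j>m$ it equals $-\min(x_j,\tau)$ at $\bar v_j$. So for every vector $w$, and for any element of $\mathcal K$ in place of $x$,
$$
|2\tau\Gamma_x(w)-2\tau H_x(w)-2aA(x)|\le2a\sqrt q\,\|w-\bar v(x)\|.\tag{A.11}
$$
Combine this with Lemma A.2(i) and $\|u-\bar v(x)\|\le\sqrt{Q_x(u)}+2\sqrt q$ to obtain
$$
2\tau\Gamma_x(u)\ge-\Phi(x)+Q_x(u)/2-7aq.\tag{A.12}
$$
Taking $u'=0$ in (A.10) now gives $\mathcal D(x)\le c_1\tau q+8aq$.

Each index $j\le q$ with $j\le m$ or $x_j\le\tau/2$ contributes at least $\tau^2/4$ to $\mathcal D(x)$. There are therefore at most $33aq/\tau_0^2\le\theta q/2$ such indices. Consequently,
$$
\text{at least }\theta q/2\text{ indices }j\in\{j_0,\dots,q\}\text{ satisfy }j>m\text{ and }x_j>\tau/2.\tag{A.13}
$$
In particular $x_{j_0}>\tau/2$. Every top-$q$ set of $\beta^*$ then contains $[j_0]$ and is aligned.

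At most $4\nu/R^2\le\theta q$ coordinates have $|u_j|\ge R/2$. So if $x_{j_0}>R$, the level $R/2$ is separating and we are done. Assume from now on that $x_{j_0}\le R$.

*Step 3: a competitor at a smaller error scale.* There is $\mu\in[b,b^2]$ such that $x'=\mu x\in\mathcal X$. Note that $(\mu-1)\tau\le3$. We claim that some $u'$ admissible in (A.10) satisfies
$$
2\tau\Gamma_x(u')\le-\Phi(x')+6aq.\tag{A.14}
$$
If $\Phi(x')\le5aq$, take $u'=0$.

Otherwise $F(x')>aq$. Let $w\in\ker X$ be given by Lemma A.2(ii) at $x'$. By (A.11), $2\tau\Gamma_{x'}(w)\le-\Phi(x')+5aq$. Take $u'=w/\mu$. Then $\|u'\|\le(\tau+2)\sqrt q\le4\sqrt\nu$ by (A.2), and $\Gamma_x(u')=\Gamma_{x'}(w)/\mu$. Since $\Phi(x')\le c_1\tau q$, dividing by $\mu$ raises the bound by at most $(\mu-1)c_1\tau q\le aq$. This proves (A.14).

From (A.10), (A.12) and (A.14),
$$
Q_x(u)/2+\Phi(x')-\Phi(x)\le14aq .
$$
Also $A(x')-A(x)\le(\mu-1)\tau q\le3q$. Hence
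$$
Q_x(u)/2+\sum_{m<j\le q}\{D(x_j)-D(\mu x_j)\}\le20aq,\tag{A.15}
$$
and every term on the left is nonnegative.

*Step 4: separation.* Suppose that $x_{j_0}<\tau+K$. For $s\le\tau+K+1$ we have
$$
-D'(s)=\mathbb E|\varphi'(s+Z)|\ge2\tau_0\,\mathbb P(Z>K+2).
$$
Each index in (A.13) has $x_j<\tau+K$ and $(\mu-1)x_j\ge\tau/\{2(1+\tau)\}\ge\tau_0/4$. The sum in (A.15) is then at least
$$
\frac{\theta q}2\cdot\frac{\tau_0}4\cdot2\tau_0\,\mathbb P(Z>K+2)=25aq,
$$
a contradiction. So $x_j\ge\tau+K$ for all $j\le j_0$.

By (A.15), $\|u-\bar v(x)\|\le3\sqrt q$. Thus at most $36q/K^2=\theta q$ coordinates have $|u_j-\bar v_j|\ge K/2$. Apart from these, $x_j+u_j>K/2$ for $j\le j_0$, and $|x_j+u_j|<K/2$ for $j>q$. The level $K/2$ is therefore separating. ∎

### A.6. Proofs of Theorems 1 and 2 and Corollary 1

From here on, constants may also depend on $\rho$. All the choices below are bounded when $\rho$ is bounded away from zero.

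**Lemma A.4.** There is $C_1\ge1$ such that, with probability at least $1-1/(2p)$, we have $\|w\|\le C_1\|X^\top w\|$ for all $w\in\mathbb R^n$, and
$$
\|\beta-\beta^*\|\le C_1\big\{\|X(\beta-\beta^*)\|+V_q(\beta)/\sqrt p\big\}\quad\text{for all }\beta.\tag{A.16}
$$

*Proof.* Since $q\le n\le\bar\delta p$, the standard bounds on the extreme singular values of a Gaussian matrix give the first claim and $\|X\|_2\le3/\sqrt\rho$, except with probability $Ce^{-cp}$. Here $C$ and $c$ depend only on $\bar\delta$.

Let $q'=q+\lceil\tau_0^2q/8\rceil$. By (A.2), $n-q'\ge\tau_0^2q/4$. For each set $I$ of size $q'$, the span of $\beta^*$ and the coordinates in $I$ lies in a subspace of dimension $q'+1$. Choose $\varsigma=\varsigma(\bar\delta,\rho)$ so that the bound in (G3) is at most $4^{-p}$. Except with probability $2^{-p}$, the smallest singular value of $X$ exceeds $\varsigma$ on all these subspaces.

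Given $\beta$, let $I$ be a top-$q'$ set. Then
$$
\|\beta_{I^c}\|\le\frac{V_q(\beta)}{\sqrt{q'-q}},\qquad\varsigma\|\beta_I-\beta^*\|\le\|X(\beta-\beta^*)\|+\|X\|_2\|\beta_{I^c}\| .
$$
Together these give (A.16). ∎

Let $\mathcal E$ be the intersection of the events in Lemmas A.3 and A.4. Choose $L\ge1$ so that
$$
36C_1^2/L^2+6/L\le\eta^2/100 .
$$
We treat (3) and (4) together, with $r=\lambda\sqrt p$ for (3) and $r=0$ for (4).

*Properties of a subproblem solution.* Let $\beta^+$ solve a subproblem with weights $W$, and put $C_0=1+C_1e^L$. Then
$$
\|X(\beta^+-\beta^*)\|\le C_0r,\tag{A.17}
$$
$$
\sum_jW_j|\beta_j^+|\le\sum_jW_j|\beta_j^*+h_j'|+r\sqrt p/2\quad\text{for all }h'\in\ker X.\tag{A.18}
$$
Both are immediate for (4). For (3), the optimality conditions give $\|X^\top(y-X\beta^+)\|\le e^Lr$, which implies (A.17). Comparing the objective values at $\beta^+$ and $\beta^*+h'$, and using $\|\epsilon\|\le r$, gives (A.18).

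Let $C_*=C_0\max(1/\eta,2C_1)$, and call $\beta$ *inaccurate* if $\|\beta-\beta^*\|>C_*r$. By (A.16) and (A.17), an inaccurate subproblem solution $\beta=\beta^*+h$ satisfies
$$
\|Xh\|\le\eta\|h\|,\qquad r\le\eta\|h\|,\qquad V_q(\beta)\ge\sqrt p\|h\|/(2C_1).\tag{A.19}
$$

*The unpenalized set is nearly an initial segment.* Let $(U,T)$ be active at such a $\beta$, and put
$$
\vartheta=LV_{|U|}(\beta)/p\ \ge\ L\|h\|/(2C_1\sqrt p)>0 .
$$
The set $\{j:\beta_j^*\ge2\vartheta/3\}$ equals $[m]$ for some $0\le m\le q$. By (6), $|\beta_j|\ge\vartheta$ on $U$. So each $j\in U\triangle[m]$ either has $|h_j|\ge\vartheta/3$, or lies outside $U$ and has $|\beta_j|\ge\vartheta/3$. Since $\sum_{j\notin U}|\beta_j|\le2V_{|U|}(\beta)$,
$$
|U\triangle[m]|\le9\|h\|^2/\vartheta^2+6p/L\le\eta^2p/100.\tag{A.20}
$$

*Two consecutive inaccurate iterates.* Suppose that the next iterate $\beta^+=\beta^*+h^+$, computed from $(U,T)$, is also inaccurate. Let $h'\in\ker X$ with $\|h'\|\le4\|h^+\|$. Subtract $\sum_jW_j\beta_j^*$ from both sides of (A.18), divide by $e^{L|U|/p}\ge1$, and replace $U$ by $[m]$ using (A.20). This gives
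$$
\Gamma_{\beta^*}(h^+)\le\Gamma_{\beta^*}(h')+\frac{\eta\sqrt p}{10}(\|h^+\|+\|h'\|)+\frac{r\sqrt p}2\le\Gamma_{\beta^*}(h')+\eta\sqrt p\|h^+\|,
$$
where the last step uses (A.19) for $h^+$. Lemma A.3 applies. Hence $T$ is not aligned, while every top-$q$ set of $\beta^+$ is aligned.

*Conclusion.* Suppose that $\beta^{(1)},\beta^{(2)},\beta^{(3)}$ are all inaccurate. The pair $(\beta^{(1)},\beta^{(2)})$ shows that the set $T$ chosen at $\beta^{(2)}$ is aligned. The pair $(\beta^{(2)},\beta^{(3)})$ shows that it is not. Therefore
$$
\min_{1\le t\le3}\|\beta^{(t)}-\beta^*\|\le C_*r,\tag{A.21}
$$
where $C_*$ does not depend on $\lambda$ or $\gamma$.

A critical point generates a constant LLA sequence, so its error is at most $C_*r$. This proves the first claim of Theorem 2. It also proves Theorem 1(i), because $P_0(\beta^*)=0$ makes $\beta^*$ a global minimizer of (4).

For later iterates, note that
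$$
\lambda V_q(\beta)\le P(\beta)\le\lambda e^LV_q(\beta)+\gamma\lambda^2q,\qquad V_q(\beta)\le\|\beta-\beta^*\|_1.\tag{A.22}
$$
For (3), the iterate attaining (A.21) has $f\le C(1+\gamma)r^2$. By descent, $\lambda V_q(\beta^{(t)})\le C(1+\gamma)r^2$ for all $t\ge3$. Then (A.16) and (A.17) complete the proof of Theorem 2. For (4), descent gives $V_q(\beta^{(t)})=0$ for $t\ge3$, and (A.16) gives Theorem 1(ii).

For Corollary 1, every iterate $\beta^{(t)}\ne\beta^*$ with $t\ge1$ satisfies (A.9) with $m=0$. Ordinary $\ell_1$ minimization corresponds to $T=\emptyset$. Suppose that $\beta^{(t)}\ne\beta^*$ for some $t\ge2$. By Lemma A.3, the set $T$ chosen at $\beta^{(t-1)}$ is not aligned, while all top-$q$ sets of $\beta^*$ are aligned. So $\beta^{(t-1)}\ne\beta^*$. The lemma applied to $\beta^{(t-1)}$ now says that $T$ is aligned, a contradiction. The claim on critical points follows by considering constant sequences. ∎

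### A.7. Proof of Theorem 3

The local argument is in the spirit of [22]. Applying (A.16) to $\beta^*+d$ gives, on $\mathcal E$,
$$
\|d\|\le C_1\{\|Xd\|+\|d_{S^c}\|_1/\sqrt p\}\quad\text{for all }d.\tag{A.23}
$$
In particular, the smallest singular value of $X_S$ is at least $1/C_1$.

Let $e=y-X\beta^o$. Then $X_S^\top e=0$, $\|e\|\le\|\epsilon\|$, and $e$ is independent of $X_{S^c}$. Given $X\in\mathcal E$, the coordinates of $\beta^o-\beta^*$ are centered Gaussian with variance at most $C_1^2\sigma^2$. Gaussian tail bounds show that, outside an additional event of probability at most $1/p$,
$$
\|\epsilon\|^2\le2n\sigma^2\le r^2,\qquad\|X^\top e\|_\infty\le\lambda/4,\qquad\|\beta^o-\beta^*\|_\infty\le C_1\lambda .
$$
Put $C_2=C_*+C_1$. By (A.21), every critical point, and one of the first three iterates of every LLA sequence, lies within $C_2r$ of $\beta^o$.

Consider any $\beta=\beta^o+d$ with $\|d\|\le C_2r$. Let $(U,T)$ be active at $\beta$, and put $B=U\triangle S$ and $\Lambda=\gamma e^{-L}$. We take $\gamma_0$ so large that
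$$
\Lambda\ge24\,C_1^2C_2e^L .
$$

*Few coordinates are misclassified.* By (6), $|d_j|\ge\Lambda\lambda$ on $U\setminus S$. If $|U|=q$, then $|S\setminus U|\le|U\setminus S|$.

If $|U|<q$, use $\lambda V_{|U|}(\beta)\le P(\beta)$, (A.22) and $V_q(\beta)\le\|d\|_1$ to get $V_{|U|}(\beta)\le2\gamma\lambda p$. By (7), $|\beta_j|\le6L\gamma\lambda$ outside $U$. Since $|\beta_j^o|\ge7L\gamma\lambda$ on $S$, we have $|d_j|\ge\Lambda\lambda$ on $S\setminus U$. In both cases,
$$
|B|\le2\|d\|^2/(\Lambda\lambda)^2.\tag{A.24}
$$

*Contraction.* Let $\beta^o+d^+$ be the next iterate, and compare its surrogate value with that of $\beta^o$. The weights outside $U$ lie in $[1/2,e^L]$, so
$$
\tfrac12\|Xd^+\|^2+\tfrac\lambda4\|d^+_{S^c}\|_1\le e^L\lambda\|d_B^+\|_1\le e^L\lambda\sqrt{|B|}\,\|d^+\| .
$$
Insert this in (A.23). By (A.24), $4C_1e^L\sqrt{|B|/p}\le1/2$, so the $\ell_1$ term is absorbed on the left. We obtain
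$$
\|d^+\|\le8C_1^2e^L\lambda\sqrt{|B|}\le\|d\|/2.\tag{A.25}
$$

At a critical point we may take $d^+=d$, so $d=0$. A global minimizer exists and is critical by Lemma 1. Hence it equals $\beta^o$.

Along an LLA sequence, (A.25) gives $\|d\|\le C_2\lambda$ after at most $3+\lceil\frac12\log_2p\rceil$ steps. Then (A.24) forces $B=\emptyset$, and all later iterates equal $\beta^o$ by (A.25). ∎

### A.8. Proof of Proposition 1

Let $\ell(h)=\sum_{j\le q}h_j+\sum_{j>q}|h_j|$. We first recall the failure of $\ell_1$ minimization [1, 7] in a strict form. Take $u_j=z_j-\tau-p^{-1/4}$ for $j\le q$ and $u_j=\Theta(z_j)$ for $j>q$. With probability tending to one,
$$
\ell(u)\le-\|u\|,\qquad2\langle z,u\rangle-\|u\|^2=N+o(p).
$$
Applying (G2) to the cone $\{h:\ell(h)\le-\|h\|\}$ shows that
$$
\mathbb P\{\ell(h)<0\text{ for some }h\in\ker X\}\to1.\tag{A.26}
$$

(i) For almost every $\beta^*$ supported on $S$, all its entries on $S$ are nonzero and the restriction of $\Omega$ to $\mathbb R^S$ is differentiable at $\beta^*$. Its gradient $\zeta$ is nonzero, because $0$ is the only minimizer.

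Any $\xi\in\partial\Omega(\beta^*)$ has $\xi_S=\zeta$. Move the entry of $\beta^*$ in position $i\in S$ to a position $j\notin S$, giving it the sign of $\xi_j$. This leaves $\Omega$ unchanged, so the subgradient inequality gives $|\xi_j|\le|\zeta_i|$. The directional derivative of $\Omega$ at $\beta^*$ along $h$ is therefore at most
$$
\langle\zeta,h_S\rangle+\|\zeta\|\,\|h_{S^c}\|_1/\sqrt q .
$$
A rotation of $\mathbb R^S$ turns this expression into $\|\zeta\|\ell(h)/\sqrt q$ and preserves the law of $X$. By (A.26), a feasible descent direction exists with probability tending to one.

(ii) Let $\omega_\infty=\lim_{s\to\infty}\omega(s)/s$. Suppose first that $\omega_\infty>0$. By (A.26), with probability tending to one there is $w$ with $Xw=X\mathbf 1_S$ and $\|w\|_1<q$. Then $\Omega(Mw)<\Omega(M\mathbf 1_S)$ for large $M$. Since $\Omega$ is coercive and lower semicontinuous, a global minimizer exists, and it differs from $\beta^*$.

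Suppose next that $\omega_\infty=0$. Take a set $I$ of size $n$ with $1\notin I$, and let $w$ be supported on $I$ with $Xw=X\mathbf 1_S$. Almost surely $X_I$ is invertible and $w_j\ne0$ for all $j\in I$. There is a finite $C_X$ such that $\|h_I\|_1\le C_X\|h_{I^c}\|_1$ on $\ker X$.

By concavity, $\omega(s)\ge\omega(1)s$ on $[0,1]$, where $\omega(1)>0$, and the slopes of $\omega$ tend to zero at infinity. So for $h\in\ker X$ with $\|h\|_\infty\le1$, as $M\to\infty$,
$$
\Omega(Mw+h)-\Omega(Mw)\ge\{\omega(1)-o(1)C_X\}\|h_{I^c}\|_1 .
$$
Thus $Mw\ne\beta^*$ is a local minimizer for large $M$.

(iii) The matrix $[-X\mathbf 1_S/\sqrt q,\ X_{S^c}]$ has independent $\mathcal N(0,1/n)$ entries. Consider the cone
$$
\{(s,w)\in\mathbb R\times\mathbb R^{p-q}:\|w\|_1\le s\sqrt q\}.
$$
At the point $u=(s,w)$ with $w_j=\Theta(z_j)$ and $s=\|w\|_1/\sqrt q$, with probability tending to one,
$$
2\langle z,u\rangle-\|u\|^2=\|w\|^2+2\tau\|w\|_1-\|w\|_1^2/q+o(p)=N-q+o(p).
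$$
By (G2), the cone meets the null space of this matrix nontrivially with probability tending to one. Rescaling to $s=\sqrt q$ gives $X_{S^c}w=X\mathbf 1_S$ with $\|w\|_1\le q$. ∎

## References

[1] Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. *Inf. Inference* **3** 224–294.

[2] Bertsimas, D., Copenhaver, M. S. and Mazumder, R. (2017). The trimmed lasso: Sparsity and robustness. arXiv:1708.04527.

[3] Candès, E. J., Wakin, M. B. and Boyd, S. P. (2008). Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.* **14** 877–905.

[4] Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50** 170–196.

[5] Donoho, D. L., Johnstone, I. and Montanari, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inform. Theory* **59** 3396–3433.

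[6] Donoho, D. L., Maleki, A. and Montanari, A. (2011). The noise-sensitivity phase transition in compressed sensing. *IEEE Trans. Inform. Theory* **57** 6920–6941.

[7] Donoho, D. L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* **22** 1–53.

[8] Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96** 1348–1360.

[9] Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42** 819–849.

[10] Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. *Ann. Statist.* **47** 3069–3098.

[11] Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1317** 84–106. Springer.

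[12] Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* **53** 217–288.

[13] Huang, X., Shi, L. and Yan, M. (2015). Nonconvex sorted $\ell_1$ minimization for sparse approximation. *J. Oper. Res. Soc. China* **3** 207–229.

[14] Khajehnejad, M. A., Xu, W., Avestimehr, A. S. and Hassibi, B. (2015). Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm. *IEEE Trans. Inform. Theory* **61** 5116–5128.

[15] Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* **16** 559–616.

[16] Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.* **45** 2455–2482.

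[17] Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* **49** 2313–2335.

[18] She, Y., Wang, Z. and Jin, J. (2021). Analysis of generalized Bregman surrogate algorithms for nonsmooth nonconvex statistical learning. *Ann. Statist.* **49** 3434–3459.

[19] Stojnic, M. (2013). A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.

[20] Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. In *Proc. 28th Conference on Learning Theory* 1683–1709.

[21] Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38** 894–942.

[22] Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19** 2277–2293.

[23] Zheng, L., Maleki, A., Weng, H., Wang, X. and Long, T. (2017). Does $\ell_p$-minimization outperform $\ell_1$-minimization? *IEEE Trans. Inform. Theory* **63** 6896–6935.

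[24] Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36** 1509–1533.
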